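# A Gamma–Stable Dichotomy for Mixed Lévy Priors of Poisson Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lévy process priors for the cumulative intensity Λ of a Poisson process on [0,τ]. The jump measure is arbitrary but does not depend on time, and the mass of the base intensity has an arbitrary hyperprior, independent of its shape. We determine all such priors for which the posterior of Λ(τ) contracts at a given rate $n^{-\gamma}$, $0<\gamma\le1/2$, at every continuous truth. We do the same for the Bernstein–von Mises theorem. Only two kinds occur: an asymptotically gamma jump measure with a light-tailed hyperprior, and an asymptotically stable one with a hyperprior matched to it. The conditions for the rate remain necessary if contraction is required only at purely atomic truths.

## 1. Introduction

Lévy processes are the conjugate nonparametric priors for the cumulative intensity of a Poisson process (Lo 1982, Hjort 1990, Kim 1999). Kim (2002) took the Lévy measure $x^{-1}g_s(x)\lambda_0(s)\,dx\,ds$ and proved consistency at every continuous truth, essentially when $g_s(x)$ has a positive limit as $x\to0$. The base intensity $\lambda_0$ is any fixed bounded positive function. In practice its size is unknown and is often given a hyperprior.

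A hyperprior creates a new possibility. A badly chosen jump measure can give the observed event times too little posterior mass, while a large base intensity puts extra mass at unobserved times. The two errors have opposite signs. We ask for which jump measures some hyperprior makes them cancel, and which hyperpriors do so.

Earlier work gives sufficient conditions or treats particular families. Kim and Lee (2001, 2004) obtained consistency, Bernstein–von Mises theorems and examples of slower rates for fixed Lévy measures in survival analysis. Bladt and González Cázares (2025) allow stochastic hyperparameters, but condition on them and assume that they are asymptotically negligible. For i.i.d. observations, mixing can destroy consistency (Freedman and Diaconis 1983, De Blasi et al. 2013, Linero 2026). The bias caused by stable jumps was described for the Pitman–Yor process by James (2008) and by Franssen and van der Vaart (2022). The latter remark that a data-dependent centre measure might remove it.

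Mixtures over the mass are also standard in feature allocation, where the likelihood is the one used here. Battiston et al. (2018) characterized the mixtures of stable-beta processes and of their finite analogues by an algebraic property. Ghilotti et al. (2024) derived their posteriors.

We classify the pairs of jump measure and hyperprior that give a polynomial rate, assuming no density, regular variation or tail condition for either. The main point is a rigidity property: although the hyperprior is free, the jump measure must have exact power behaviour at zero. The proof extends the sample by drawing from the predictive distribution. The extended sample has the same sufficient statistic as a typical sample from another truth, and accuracy at both sample sizes forces the power law.

Section 2 describes the model and its posterior. Section 3 states the results, and Section 4 proves them.

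## 2. The model and mixed Lévy processes

As in Kim (2002), a counting process $N$ on $[0,\tau]$ is Poisson with cumulative intensity $\Lambda$ if $N-\Lambda$ is a martingale. The continuous part of $\Lambda$ produces an ordinary Poisson process. Each jump $\Delta\Lambda(t)\le1$ independently produces an event at $t$ with probability $\Delta\Lambda(t)$. We observe independent copies $N_1,\dots,N_n$ with cumulative intensity $\Lambda^*$, and write
$$m=\Lambda^*(\tau)>0,\qquad F^*=\Lambda^*/m,\qquad \hat\Lambda_n=n^{-1}\sum_{i\le n}N_i .$$

Let $\rho$ be any measure on $(0,1)$ with $0<\int x\rho(dx)<\infty$. Let $\pi$ be any probability measure on $(0,\infty)$, and let $Q$ be a prior, possibly degenerate, on probability densities on $[0,\tau]$. Draw $\theta\sim\pi$ and $f\sim Q$ independently. Given these, $\Lambda$ is the pure jump Lévy process with Lévy measure
$$\nu(ds,dx)=\theta f(s)\,ds\,\rho(dx).$$
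Thus $\lambda_0=\theta f$. We write $F$ for the distribution function of $f$, and assume that $0<\int\prod_i f(t_i)\,Q(df)<\infty$ for every finite set of distinct times.

The following sequences describe $\rho$:
$$w_n=\int x(1-x)^n\rho(dx),\qquad \psi_n=\sum_{j=0}^{n-1}w_j,\qquad s_n=1-n\Big(1-\frac{w_n}{w_{n-1}}\Big).$$
Then $w_n\downarrow0$, $s_n<1$, and
$$nw_n-(n-1)w_{n-1}=s_nw_{n-1},\qquad w_n=w_0\prod_{j=1}^n\Big(1-\frac{1-s_j}{j}\Big).\tag{1}$$
In particular, for $0<\gamma\le1/2$,
$$s_n=\sigma+O(n^{-\gamma})\quad\Longrightarrow\quad w_n=cn^{\sigma-1}\{1+O(n^{-\gamma})\}\ \text{ for some }c>0.\tag{2}$$
For $\sigma<1$, Karamata's Tauberian theorem (Bingham et al. 1987) then gives $\int_0^xy\rho(dy)\sim cx^{1-\sigma}/\Gamma(2-\sigma)$ as $x\to0$. This is the behaviour of a gamma process if $\sigma=0$, and of a stable process if $0<\sigma<1$.

Let $T_1<\dots<T_K$ be the distinct event times, with $T_i$ appearing in $n_i$ records. Given $(\theta,f)$, these times, marked by the records in which they appear, form a Poisson process of total mass $\theta\psi_n$. Its likelihood is proportional to $\theta^Ke^{-\psi_n\theta}\prod_if(T_i)$. Combining this with the posterior for a fixed Lévy measure (Kim 1999), a posterior draw is
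$$\Lambda(t)=\sum_{T_i\le t}J_i+R(\theta F(t)).\tag{3}$$
Given the data, the following ingredients are independent:

- $\theta$ has law $\pi_{n,K}$, where $\pi_{n,k}(d\theta)\propto\theta^ke^{-\psi_n\theta}\pi(d\theta)$;
- $f$ has law proportional to $\prod_if(T_i)\,Q(df)$;
- each $J_i$ has law proportional to $x^{n_i}(1-x)^{n-n_i}\rho(dx)$;
- $R$ is a driftless subordinator with Lévy measure $(1-x)^n\rho(dx)$.

We always use this version of the posterior. The law of $\Lambda(\tau)$ does not involve $Q$. If $\Lambda^*$ is continuous, then $K$ is Poisson with mean $nm$ and all $n_i$ equal 1.

The symbols $O_P$ and $o_P$ refer to the joint law of the data and the posterior draw. The posterior of $\Lambda(\tau)$ *has rate* $\varepsilon_n$ if $\Lambda(\tau)-m=O_P(\varepsilon_n)$. We write $\rightsquigarrow$ for weak convergence in probability of the conditional law given the data, using the Skorokhod topology for processes. The norm $\|\cdot\|$ is the supremum on $[0,\tau]$.

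## 3. Main results

Fix $0<\gamma\le1/2$. Put $q_k=\int\theta^{k+1}d\pi/\int\theta^kd\pi$, with $q_k=\infty$ if the numerator diverges. For $0<\sigma<1$, put
$$\beta_n=nw_n/\sigma-\psi_n,\qquad \beta(v)=\beta_{\lceil v^{1/(1-\sigma)}\rceil}.$$
Let $\mu$ be the image of the tilted hyperprior $\exp\{\int_0^\theta\beta(v)dv\}\,\pi(d\theta)$ under $\theta\mapsto\theta^{\gamma/(1-\sigma)}$. Consider two conditions.

**(Gγ)** $s_n=O(n^{-\gamma})$ and $q_k=O(k^{1-\gamma})$.

**(Sγ)** $s_n=\sigma+O(n^{-\gamma})$ for some $\sigma\in(0,1)$. Moreover, for some $L>0$, $\mu(u,u+L]$ is positive for all large $u$ and
$$\log\frac{\mu(u+L,u+2L]}{\mu(u,u+L]}=O(u^{1/\gamma-2}),\qquad u\to\infty.\tag{4}$$

**Theorem 1.** *The posterior of $\Lambda(\tau)$ has rate $n^{-\gamma}$ at every continuous $\Lambda^*$ if and only if (Gγ) or (Sγ) holds. One of these conditions must also hold if it has rate $n^{-\gamma}$ at every purely atomic $\Lambda^*$.*

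For example, no hyperprior gives a polynomial rate over either class if $\rho$ is finite, or if $\rho(dx)=x^{-1-\sigma}\log(1/x)\,dx$ with $0\le\sigma<1$. One might object that a discrete prior should be judged only at discrete truths. The theorem shows that a polynomial rate at all of those implies the same rate at all continuous truths.

For the limit law the conditions become slightly stronger.

**(G)** $s_n=o(n^{-1/2})$ and $q_k=o(k^{1/2})$.

**(S)** $s_n=\sigma+o(n^{-1/2})$ for some $\sigma\in(0,1)$. Moreover, with $\gamma=1/2$ in the definition of $\mu$,
$$\frac{\mu(u,u+x]}{\mu(u,u+1]}\to x\quad\text{as }u\to\infty,\text{ for every }x>0.\tag{5}$$

Condition (5) is a form of the local long-tailedness studied by Asmussen et al. (2003).

**Theorem 2.** *We have $\sqrt n\{\Lambda(\tau)-\hat\Lambda_n(\tau)\}\rightsquigarrow N(0,m)$ at every continuous $\Lambda^*$ if and only if (G) or (S) holds.*

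For the whole function, the stable case also requires that the shape be learned. Let $W$ be a Brownian motion, $W^\circ$ a Brownian bridge, and $\hat F_n$ the empirical distribution function of $T_1,\dots,T_K$.

**Theorem 3.** *Let $\Lambda^*$ be continuous.*

*(i) Under (Gγ), $\|\Lambda-\Lambda^*\|=O_P(n^{-\gamma})$ for every $Q$. Under (Sγ), this holds if and only if $\|F-F^*\|=O_P(n^{-\gamma})$.*

*(ii) Under (G), $\sqrt n(\Lambda-\hat\Lambda_n)\rightsquigarrow W\circ\Lambda^*$ for every $Q$. Under (S), this holds provided that $\sqrt K(F-\hat F_n)\rightsquigarrow W^\circ\circ F^*$.*

The conditions on $F$ concern ordinary density estimation from an i.i.d. sample. Castillo (2017) proves such a Donsker theorem for certain Pólya trees, under regularity conditions on the true density.

The last theorem identifies the jump measures that no hyperprior can harm.

**Theorem 4.** *Fix $\rho$ and $Q$. Then $\|\Lambda-\Lambda^*\|=o_P(1)$ for every $\pi$ and every continuous $\Lambda^*$ if and only if*
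$$s_n\to0\qquad\text{and}\qquad nw_n\log n/\psi_n\to0.$$

These conditions hold for $\rho(dx)=dx/\{x\log(e/x)\}$. Under the conditions (C1) and (C2) of Kim (2002), with $g_s$ free of $s$, we have $w_n\sim g(0+)/n$, and the second limit is 1. Hence each of those consistent priors is made inconsistent by some hyperprior on its mass.

**Example.** Take the stable-beta measure of Teh and Görür (2009),
$$\rho(dx)=\frac{x^{-1-\sigma}(1-x)^{\alpha+\sigma-1}}{B(1-\sigma,\alpha+\sigma)}\,dx,\qquad 0\le\sigma<1,\quad\alpha>-\sigma,$$
and let $\pi$ be gamma with shape $a$ and rate $b$. This is the gamma mixture of Indian buffet processes in Ghilotti et al. (2024). Here $s_n=\sigma+O(1/n)$ and $(n+\alpha)w_n=\alpha+\sigma\psi_n$.

If $\sigma=0$, then (Gγ) fails because $q_k=(a+k)/b$. If $\sigma>0$, then $\beta(v)=\alpha/\sigma+O(1/v)$, so the density of $\mu$ has logarithmic derivative
$$(\alpha/\sigma-b)\,\frac{1-\sigma}{\gamma}\,u^{(1-\sigma)/\gamma-1}+O(1/u).$$
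Thus the rate $n^{-\gamma}$ holds at all continuous truths exactly when $\gamma\le\sigma$ or $\sigma b=\alpha$. Otherwise it also fails at some purely atomic truth. The limit in Theorem 2 holds exactly when $\sigma>1/2$ or $\sigma b=\alpha$. The matched case is reminiscent of the gamma time change in Pitman and Yor (1997, Proposition 21).

**Remark.** A logarithmic rate does not force the dichotomy. Let $S(v)=\frac12+\frac16\sin\log(1+v)$, $A(t)=\int_0^tS$, and $\rho(dx)=x^{-1}e^{A(\log(1/x))}dx$. For $t=\log n$ and $0<y<n$,
$$\big|e^{A(t-\log y)-A(t)}-y^{-S(t)}\big|\le C\max(y^{-2/3},y^{-1/3})(\log y)^2/t .$$
Substituting $x=y/n$ shows that $s_n$ and $nw_n/\psi_n$ both equal $S(\log n)+O(1/\log n)$. If $\pi$ is exponential, then $\pi_{n,k}$ is a gamma law and $\theta w_n-s_nK/n=O_P(1/\log n)$. By Lemma 1 below, the rate $1/\log n$ holds at all continuous truths, although $s_n$ has no limit.

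## 4. Proofs of the theorems

Write $\varepsilon_n=n^{-\gamma}$. Let $J$ have law $x(1-x)^{n-1}\rho(dx)/w_{n-1}$. Then $E(nJ)=1-s_n$, and for fixed $\theta$,
$$ER(\theta)=\theta w_n,\qquad \operatorname{Var}R(\theta)=\theta\!\int\! x^2(1-x)^n\rho(dx)=\theta w_n\frac{1-s_{n+1}}{n+1}.\tag{6}$$
For an integer $d\ge0$, define a law $P_{n,m,d}$ as follows. Take $K_0$ Poisson with mean $nm$, put $K=K_0+d$, and draw $\theta\sim\pi_{n,K}$. With independent copies $J_i$ of $J$, put
$$U=\sum_{i\le K_0}J_i+R(\theta),\qquad Z=\theta w_n-s_nK/n.$$
For $d=0$, $U$ is the posterior draw of $\Lambda(\tau)$ at a continuous truth.

**Lemma 1.** *(i) If $s_n$ is bounded, each moment of $nJ$ is bounded in $n$. If $s_n\to\sigma<1$, then $\operatorname{Var}(nJ)\to1-\sigma$.*

*(ii) If $\liminf_nP_{n,m,d}(U\le2m)>0$ for some $m>0$ and $d$, then $s_n$ is bounded.*

*(iii) If $s_n$ is bounded, then for fixed $d$ and uniformly for bounded $m$,*
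$$(U-m-Z)\,1\{\min(|U-m|,|Z|)\le1\}=O_P(n^{-1/2}).$$

**Proof.** In both (i) and (ii), the ratio $w_{2n-1}/w_{n-1}=E(1-J)^n$ is bounded away from zero. In (i) this follows from (1). In (ii), if $P(J>8/n)\ge1/2$ along a subsequence, the law of large numbers gives $U\ge3m$ with probability tending to one along it. So $P(J\le8/n)\ge1/2$ for large $n$, which gives the bound.

With $l=\lceil n/2\rceil$, it follows that
$$Ee^{(n-l)J}\le E(1-J)^{l-n}=w_{l-1}/w_{n-1}\le w_{l-1}/w_{2l-1}=O(1).$$
This bounds all moments of $nJ$, including its mean $1-s_n$. If $s_n\to\sigma<1$, then (1) gives $E(1-J)^{\lfloor tn\rfloor}\to(1+t)^{\sigma-1}$ for $t>0$. So $nJ$ converges, with its moments, to the gamma law of shape $1-\sigma$.

For (iii), write
$$U-m-Z=\sum_{i\le K_0}(J_i-EJ)+(K_0/n-m)+s_nd/n+\{R(\theta)-\theta w_n\}.$$
The first three terms are $O_P(n^{-1/2})$. By (6), so is the last on $\{\theta w_n\le A\}$, for any fixed $A$. On $\{\theta w_n>A\}$ with $A$ large, $|Z|\le1$ forces $|s_n|K/n\ge A-1$, and $|U-m|\le1$ forces $R(\theta)\le\theta w_n/2$. These events have probability $O(1/A)$, by the inequalities of Markov and Chebyshev respectively. □

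**Lemma 2.** *Suppose the posterior of $\Lambda(\tau)$ has rate $\varepsilon_n$ at every continuous truth, or at every purely atomic truth. Then $s_n$ is bounded. For each $\delta\in(0,1/4)$ there are $r,M>0$ such that*
$$B_n(k)=\pi_{n,k}(|\theta w_n-s_nk/n|>M\varepsilon_n)$$
*satisfies, for all large $n$,*
$$\sum_{rn/2\le k\le3rn}B_n(k)\le8\delta rn,\tag{7}$$
$$B_n(k_n)\le1/2\quad\text{for some }k_n\text{ with }|k_n-rn|\le M\sqrt n.\tag{8}$$

**Proof.** Put $\phi_n(m)=P_{n,m,d}(|Z|>M\varepsilon_n)$. For (7) and (8), it suffices to find $r,d,M$ such that, for large $n$,
$$\int_0^{4r}\phi_n(m)\,dm\le4r\delta,\qquad\phi_n(r)\le\delta.\tag{9}$$
Indeed, $n\int_0^{4r}P_{n,m,d}(K=k)\,dm$ is the probability that a gamma variable of shape $k-d+1$ is at most $4rn$. For large $n$ this is at least $1/2$ whenever $d\le k\le3rn$, which gives (7). At $m=r$ we have $P(B_n(K)>1/2)\le2\delta<1/2$, which gives (8) after enlarging $M$.

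*Continuous truths.* By Lemma 1, $s_n$ is bounded and $Z=O_P(\varepsilon_n)$ for each $m$, with $d=0$. So $\lim_M\limsup_n\phi_n(m)=0$. Fatou's lemma and dominated convergence give (9) with $r=1$.

*Atomic truths.* We first show that, for fixed $j\ge1$ and $\theta_j\sim\pi_{n,j}$,
$$R(\theta_j)=O_P(\varepsilon_n).\tag{10}$$
The laws $\pi_{n,j}$ decrease stochastically in $n$, and $\operatorname{Var}R(\theta)\le\theta w_0/n$. Hence $R(\theta_j)=\theta_jw_n+O_P(n^{-1/2})$.

Take a truth consisting of $j$ atoms of size $1/2$. All are observed with probability tending to one, so the hypothesis gives
$$X_1+\dots+X_j+\theta_jw_n=O_P(\varepsilon_n).$$
Here the summands are independent, and $X_i$, the posterior jump at the $i$th atom minus $1/2$, has a law depending only on $n$. The case $j=1$ and symmetrization give $X_1=-c_n+O_P(\varepsilon_n)$ for constants $c_n$. Therefore $\theta_jw_n=jc_n+O_P(\varepsilon_n)$ for each $j$.

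Suppose $|c_n|/\varepsilon_n\to\infty$ along a subsequence. Then $c_n>0$ eventually, and $\pi_{n,j}(I_j)\to1$, where $I_j=\{\theta:|\theta w_n/c_n-j|<1/2\}$. But $\pi_{n,2}(d\theta)\propto\theta\pi_{n,1}(d\theta)$, so
$$\frac{\pi_{n,2}(I_2)}{\pi_{n,2}(I_1)}\le5\,\frac{\pi_{n,1}(I_2)}{\pi_{n,1}(I_1)}\to0.$$
This is a contradiction, and (10) follows.

We now use a category argument, in the tradition of Freedman (1965). Place atoms of sizes $p_1,p_2,\dots$ at fixed distinct times, where $p$ lies in the complete metric space
$$\mathcal X=\{p\in\ell^1:p_1=1/2,\ 0\le p_j\le1/2\}.$$
For fixed $n$, the law of the data is continuous in $p$ in total variation. Hence the sets
$$\big\{p:\ P_p\big(\big|\Lambda(\tau)-\|p\|_1\big|>M\varepsilon_n\big)\le\delta/4\ \text{ for all }n\ge M\big\},\qquad M=1,2,\dots,$$
are closed. They cover $\mathcal X$. By Baire's theorem, one of them contains a closed ball of some radius $4r$ around a sequence $p^0$ with finitely many nonzero terms. Let $d$ be their number.

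For $m\le4r$, append to $p^0$ a further $l$ atoms of size $m/l$, and let $l\to\infty$ with $n$ fixed. In the total variation limit, these atoms produce a Poisson number of event times, with mean $nm$, each seen once. Consequently, uniformly in $m\le4r$,
$$P(|S_n+U-m|>M\varepsilon_n)\le\delta/4+o(1).$$
Here $U$ has its $P_{n,m,d}$ law, and $S_n$ is the sum of the posterior jumps at the $d$ original atoms, minus $\|p^0\|_1$. The $o(1)$ accounts for one of those atoms being unobserved.

The hypothesis at $p^0$ and (10) give $S_n=O_P(\varepsilon_n)$. So for a larger $M$ we have $P_{n,m,d}(|U-m|>M\varepsilon_n)\le\delta/2$, for all $m\le4r$ and all large $n$. Lemma 1(ii) shows that $s_n$ is bounded. Lemma 1(iii) then gives (9), after enlarging $M$ again. □

The next lemma compares two sample sizes.

**Lemma 3.** *Let $n\le n'$, and let $K$ be uniform on a finite set $I$ of nonnegative integers. Draw $\theta\sim\pi_{n,K}$, and let $K'-K$ be conditionally Poisson with mean $\theta(\psi_{n'}-\psi_n)$. Then the law of $\theta$ given $K'$ is $\pi_{n',K'}$, and $P(K'=k)\le1/|I|$ for every $k$.*

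**Proof.** By Bayes' formula, the law of $\theta$ given $(K,K')$ is $\pi_{n',K'}$. The laws $\pi_{n,k}$ increase in $k$ in the likelihood ratio order, so the law of $K'-K$ given $K=k$ increases stochastically in $k$. Using quantile functions, write $K'=K+H(K,\xi)$, with $\xi$ independent of $K$ and $H$ nondecreasing in its first argument. For each $\xi$, the map $k\mapsto k+H(k,\xi)$ is injective. This proves the bound. □

**Lemma 4.** *Under the hypothesis of Lemma 2, $s_n=\sigma+O(n^{-\gamma})$ for some $\sigma\in[0,1)$.*

**Proof.** Take $\delta=1/100$ in Lemma 2. Let
$$D_n=\max_{n\le j\le13n/12}|s_j-s_n|,$$
and let $n'$ attain the maximum. Apply Lemma 3 with $I$ the set of integers in $[rn,2rn]$. Besides $Z=\theta w_n-s_nK/n$, put
$$Z'=\theta w_{n'}-s_{n'}K'/n',\qquad V=K'-K-\theta(\psi_{n'}-\psi_n).$$
The first formula in (1) gives the identity
$$n'Z'-nZ+s_{n'}V=\theta\sum_{j=n+1}^{n'}(s_j-s_{n'})w_{j-1}-(s_{n'}-s_n)K.\tag{11}$$
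On $\{\theta w_n\le3r\}$, the first term on the right has modulus at most $3r\cdot(n/12)\cdot2D_n=rnD_n/2$. The second has modulus at least $rnD_n$. On this event, therefore,
$$\text{the right side of (11) has the sign of }s_n-s_{n'}\text{ and modulus at least }rnD_n/2.\tag{12}$$

Let $n$ be large. By (7), $|Z|\le M\varepsilon_n$ except with probability $9\delta$. In that case $\theta w_n\le3r$, because $s_n<1$, and so $\theta(\psi_{n'}-\psi_n)\le rn/4$. By Chebyshev's inequality, $|V|\le5\sqrt{rn}$ except with a further probability $\delta$. Then $rn'/2\le K'\le3rn'$. By Lemma 3 and (7) at $n'$, we have $|Z'|\le M\varepsilon_{n'}$ except with a further probability $9\delta$.

All these bounds hold together with positive probability. Since $D_n$ is not random, (11) and (12) give $D_n=O(n^{-\gamma})$. Summing along $n_{i+1}=\lfloor13n_i/12\rfloor$ gives $s_n=\sigma+O(n^{-\gamma})$ for some $\sigma\le1$. We have $\sigma\ge0$ by (8), since $\theta w_n>0$. Finally $\sigma\ne1$ by (2), since $w_n\to0$. □

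The next two lemmas determine the hyperprior.

**Lemma 5.** *Suppose $s_n=O(n^{-\gamma})$.*

*(i) If $q_k=O(k^{1-\gamma})$, then $\theta w_n=O_P(n^{-\gamma})$ at every continuous truth. The same holds with $o$ and $o_P$.*

*(ii) Suppose that for each large $n$ some $k_n\ge rn/2$ satisfies $\pi_{n,k_n}(\theta\le An^{1-\gamma})\ge1/2$. Then $\limsup_kq_k/k^{1-\gamma}\le eA(4/r)^{1-\gamma}$.*

**Proof.** By (2), $w_n\sim c/n$ and $\psi_n=O(\log n)$. The mean of $\pi_{n,k}$ is at most $q_k$, because $e^{-\psi_n\theta}$ is decreasing. This proves (i).

For (ii), put $x_n=An^{1-\gamma}$ and $I_n=(ex_n,ex_{n+1}]$. For $k\le rn/4$,
$$(ex_n)^{k_n-k}e^{-e\psi_nx_{n+1}}\int_{I_n}\theta^kd\pi\le\int_{\theta>x_n}\theta^{k_n}e^{-\psi_n\theta}d\pi\le\int_{\theta\le x_n}\theta^{k_n}d\pi\le x_n^{k_n-k}\int\theta^kd\pi.$$
Since $\psi_nx_{n+1}=o(n)$, there is an $n_0$, not depending on $k$, such that
$$\int_{I_n}\theta^kd\pi\le e^{-rn/8}\int\theta^kd\pi\qquad\text{for }n\ge\max(n_0,4k/r).$$
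The case $k=0$ shows that all moments of $\pi$ are finite. Summing over $n$ then gives $q_k\le ex_{\lceil4k/r\rceil}+o(1)$. □

**Lemma 6.** *Suppose $s_n=\sigma+O(n^{-\gamma})$ with $0<\sigma<1$. Let $k_n/n\to m>0$, $\theta\sim\pi_{n,k_n}$ and $z=n\theta w_n/(\sigma k_n)$.*

*(i) Condition (4) implies $z-1=O_P(n^{-\gamma})$. Conversely, (8) implies (4).*

*(ii) Let $\gamma=1/2$ and $s_n=\sigma+o(n^{-1/2})$. Then (5) implies that $\sqrt{k_n}(z-1)$ converges in law to $N(0,1)$. Conversely, this convergence for one sequence $k_n=n+O(\sqrt n)$ implies (5).*

**Proof.** By (1), $\beta_n-\beta_{n-1}=(s_n/\sigma-1)w_{n-1}=O(n^{\sigma-1-\gamma})$. Hence $\max_{j\le n}|\beta_j|=o(n^\sigma)$. Also $\beta(v)-\beta_n=O(n^{\sigma-\gamma})$, uniformly for $v/n^{1-\sigma}$ in compact subsets of $(0,\infty)$. Put
$$\theta_0=\frac{k_n}{\psi_n+\beta_n},\quad u=\theta^{\gamma/(1-\sigma)},\quad u_0=\theta_0^{\gamma/(1-\sigma)},\quad x=u-u_0,\quad a_n=n^{1-2\gamma}.$$
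Then $z=\theta/\theta_0$, $\theta_0\asymp n^{1-\sigma}$, $u_0\asymp n^\gamma$ and $a_n\asymp u_0^{1/\gamma-2}$. The law of $u$ has $\mu$-density proportional to $e^\ell$, where
$$\ell=k_n(\log z-z+1)-\int_{\theta_0}^\theta\{\beta(v)-\beta_n\}\,dv.\tag{13}$$
On $1/3\le z\le3$ we have $|z-1|\asymp n^{-\gamma}|x|$. So on this range, for constants $c,C>0$,
$$-Ca_n(x^2+|x|)\le\ell\le-a_n(cx^2-C|x|).\tag{14}$$

(i) Assume (4), and let $I$ be the block $(jL,(j+1)L]$ containing $u_0$. Iterating (4) gives $\log\mu(I)\ge-Cn^{1-\gamma}$. On $I$ the tilt $\int_0^\theta\beta$ is $o(n)$, so $\pi(u\in I)\ge e^{-o(n)}$.

The likelihood is proportional to $\exp\{k_n(\log z-z\psi_n/(\psi_n+\beta_n))\}$, and $\beta_n/\psi_n\to0$. Outside $1/2\le z\le2$ it is therefore at most $e^{-cn}$ times its infimum on $I$. Since $\pi$ is a probability measure, that region has vanishing posterior probability.

Consider a block that meets $\{1/2\le z\le2\}$ and lies $i$ steps from $I$. Its $\mu$-measure is at most $e^{Ca_n|i|}\mu(I)$. By (14), its posterior probability is at most $\exp\{-a_n(ci^2-C|i|-C)\}$, with new constants. Since $a_n\ge1$, summation shows that $x$ is tight. Thus $z-1=O_P(n^{-\gamma})$.

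Conversely, take $k_n$ from (8). Then $|x|\le M_1$ with probability at least $1/2$, for a constant $M_1$. By (2), $u_0=c'n^\gamma+O(1)$ for some $c'>0$, so
$$\text{every large real number is within a bounded distance of some }u_0.\tag{15}$$
Hence there is an $L$ such that, for every large $v$, the interval $(v,v+L]$ contains $[u_0-M_1,u_0+M_1]$ for some $n\asymp v^{1/\gamma}$. By (14), $\ell=O(a_n)$ on $(v-L,v+2L]$. It follows that
$$0<\mu(v-L,v+2L]\le2e^{Ca_n}\mu(v,v+L].$$
Applying this at $v$ and at $v+L$ gives (4).

(ii) The integral in (13) now tends to zero for bounded $x$. Thus $\ell\to-\kappa^2x^2/2$ and $\sqrt{k_n}(z-1)\to\kappa x$, locally uniformly in $x$, where $\kappa=2(1-\sigma)\lim\sqrt{k_n}/u_0>0$.

Condition (5), applied also at fixed translates of $u_0$, shows that $\mu(u_0+\cdot)/\mu(u_0,u_0+1]$ converges vaguely to Lebesgue measure on the line. It also implies (4), so $x$ is tight. Hence $x$ converges in law to $N(0,\kappa^{-2})$.

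Conversely, suppose $x$ has this limit. Multiplying its law by $e^{-\ell}$ shows that constant multiples of $\mu(u_0+\cdot)$ converge vaguely to Lebesgue measure. The limit has no atoms, so the convergence is uniform over subintervals of any bounded interval. Since (15) holds for $k_n=n+O(\sqrt n)$, we obtain (5). □

**Lemma 7.** *Let $\Lambda^*$ be continuous, $s_n\to\sigma\in[0,1)$ and $Z=o_P(1)$. Put*
$$Y_n=\sqrt n\{\Lambda-(1-s_n)\hat\Lambda_n-\theta w_nF\}.$$
*Then $\|Y_n\|=O_P(1)$. Conditionally on the data and $(\theta,F)$, the law of $Y_n(\tau)$ converges in probability to $N(0,(1-\sigma^2)m)$. If $\sigma=0$ or $\|F-F^*\|=o_P(1)$, then $Y_n$ converges in the same sense to $\sqrt{1-\sigma^2}\,W\circ\Lambda^*$.*

**Proof.** By (3), $Y_n=G_n\circ\hat\Lambda_n+G_n'\circ F$, where
$$G_n(v)=\sqrt n\sum_{i\le nv}(J_i-EJ),\qquad G'_n(v)=\sqrt n\{R(\theta v)-\theta w_nv\}$$
are conditionally independent. By Lemma 1(i) and Donsker's theorem for triangular arrays, $G_n$ converges to $\sqrt{1-\sigma}\,W$.

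Given $\theta$, $G'_n$ is a centred Lévy process, and $\theta w_n\to\sigma m$ in probability. By (6), its variance at time 1 tends to $\sigma(1-\sigma)m$. By Lemma 1(i), the third moment of its Lévy measure is $O_P(n^{-1/2})$. It therefore converges to $\sqrt{\sigma(1-\sigma)m}\,W$.

The assertions follow from $\|\hat\Lambda_n-\Lambda^*\|\to0$, $F(\tau)=1$ and $(1-\sigma)+\sigma(1-\sigma)=1-\sigma^2$. □

**Proof of Theorem 1.** Suppose the rate holds over either class of truths. Lemma 4 gives $s_n=\sigma+O(n^{-\gamma})$. If $\sigma=0$, then (2), (8) and Lemma 5(ii) give (Gγ). If $\sigma>0$, then (8) and Lemma 6(i) give (Sγ).

Conversely, at a continuous truth $K/n\to m$ almost surely. Under (Gγ) or (Sγ), Lemma 5(i) or Lemma 6(i) gives $Z=O_P(n^{-\gamma})$. Lemma 1(iii) completes the proof. □

**Proof of Theorem 2.** Each side of the asserted equivalence implies the rate $n^{-1/2}$ at all continuous truths. We may thus assume that $s_n=\sigma+O(n^{-1/2})$ with $0\le\sigma<1$, and that $Z=O_P(n^{-1/2})$. Now
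$$\sqrt n\{\Lambda(\tau)-K/n\}=Y_n(\tau)+\sqrt nZ.$$
By Lemma 7, the posterior characteristic function of the left side equals $e^{-t^2(1-\sigma^2)m/2}$ times that of $\sqrt nZ$, up to $o_P(1)$. So the asserted limit is equivalent to
$$\sqrt nZ\rightsquigarrow N(0,\sigma^2m)\quad\text{for every }m>0.\tag{16}$$
Under (G) or (S), this follows from Lemma 5(i) or Lemma 6(ii).

Conversely, assume (16). Let $e_n(k)$ be the bounded Lipschitz distance between $N(0,\sigma^2k/n)$ and the law of $\sqrt nZ$ given $K=k$. Then $Ee_n(K)\to0$ for every $m$. Integrating over $m\in(0,4)$, as in Lemma 2, gives
$$\sum_{k\le3n}e_n(k)=o(n).\tag{17}$$

Return to the construction in Lemma 4, with $r=1$. By (17), $\sqrt nZ$ is tight, so $\theta w_n\le3$ and $K'\le3n'$ with probability tending to one. By (17) and Lemma 3, $\sqrt{n'}Z'$ is also tight. Every limit law of either variable is a mixture of centred normal laws with bounded variances. The variable $V1\{\theta w_n\le3\}/\sqrt n$ is centred with bounded variance, so its limit laws are centred too.

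Passing to joint limits along subsequences, the left side of (11) divided by $\sqrt n$ is tight, and all its limit laws are integrable with mean zero. By (12), this is possible only if $\sqrt nD_n\to0$. Summing as before gives $s_n=\sigma+o(n^{-1/2})$.

Finally, (16) at $m=1$ provides $k_n$ with $|k_n-n|\le\sqrt n$ and $e_n(k_n)\to0$. If $\sigma=0$, Lemma 5(ii) applies with every $A>0$ and gives (G). If $\sigma>0$, Lemma 6(ii) gives (S). □

**Proof of Theorem 3.** We have
$$\sqrt n(\Lambda-\hat\Lambda_n)=Y_n+\sqrt nZ\,F+s_n\sqrt{K/n}\,\sqrt K(F-\hat F_n).\tag{18}$$
Both $\|\hat\Lambda_n-\Lambda^*\|$ and $\|\hat F_n-F^*\|$ are $O_P(n^{-1/2})$. Part (i) now follows from Lemma 7 and $Z=O_P(n^{-\gamma})$.

Under (G), the last two terms of (18) vanish in probability, and Lemma 7 gives (ii). Under (S), the three terms are asymptotically independent, by Lemma 7 and the posterior independence of $\theta$ and $F$. By (16), their sum has a centred Gaussian limit, whose covariance at $s\le t$ is
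$$(1-\sigma^2)\Lambda^*(s)+\sigma^2mF^*(s)F^*(t)+\sigma^2mF^*(s)\{1-F^*(t)\}=\Lambda^*(s).\qquad\square$$

**Proof of Theorem 4.** If $s_n\to0$, then (1) gives $\log(1/w_n)\sim\log n$.

Suppose both conditions hold, so that $\psi_n/w_n$ is of larger order than $n\log n$. Choose $0<a<b$ with $\pi[a,b]>0$, and fix $\delta>0$. With probability tending to one, $\theta^Ke^{-\psi_n\theta}$ is decreasing for $\theta\ge\delta/w_n$. Then
$$\pi_{n,K}(\theta w_n\ge\delta)\le\frac1{\pi[a,b]}\exp\Big\{K\log\frac{\delta}{aw_n}-\psi_n\Big(\frac\delta{w_n}-b\Big)\Big\}=o_P(1).$$
Hence $Z=o_P(1)$, and Lemma 7 and (18) give consistency.

Conversely, suppose consistency holds for every $\pi$. By Lemma 1, $Z=o_P(1)$ for every $\pi$. A point mass gives $s_n\to0$. Suppose that $\psi_n\le Cnw_n\log n$ for infinitely many $n$. Choose $n_1<n_2<\cdots$ among these, so sparse that $\theta_j=1/(4Cw_{n_j})$ satisfies $\theta_{j-1}\le n_j^{1/4}$. Take $\pi=\sum_j2^{-j}\delta_{\theta_j}$ and $m=1$. At $n=n_j$, the posterior odds of $\theta_j$ against all smaller values are at least
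$$2^{-j}\exp\{K\log(\theta_j/\theta_{j-1})-\psi_n\theta_j\}\ge2^{-j}\exp\{(\tfrac12+o_P(1))\,n\log n\},$$
which tends to infinity in probability. Thus $Z\ge1/(4C)-o_P(1)$ along $n_j$, a contradiction. □
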